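# Good observation schemes and simple polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky and Nemirovski test convex hypotheses near-optimally by convex programming, provided that the observation scheme is *good*. Their examples are the Gaussian, Poisson and Discrete schemes and direct products of these. We ask what shape the set of expected values of a good scheme can have, when the scheme is full, that is, closed under exponential tilting. For bounded shapes the answer is complete: a convex body occurs if and only if it is a simple polytope, and every simple polytope occurs with a finite observation space. Unbounded shapes must be locally simple polyhedra. The proofs also identify all full good schemes whose sufficient statistic is absolutely continuous, infinitely divisible or binary. As an application, we show that a $2\times L$ contingency table whose fixed margins are a large multiple of nondegenerate ones is a good scheme exactly when $L\le3$.

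## 1 Introduction

Compare two experiments.

**A.** Two coins with unknown biases are tossed independently. The expected values of the two indicators fill a square.

**B.** Two items out of four are drawn, with probability proportional to the product of their unknown weights. The expected values of the four indicators fill an octahedron.

Both are exponential families on a few points, and in both we may want to decide between two convex hypotheses on the expected values. Experiment A is a *good observation scheme* in the sense of Goldenshluger, Juditsky and Nemirovski [5], so their convex program delivers a near-optimal test. Experiment B is not good, and neither reweighting the outcomes nor adding new ones inside the octahedron can repair it. The obstruction turns out to be that four edges meet at a vertex of this three-dimensional body.

Good schemes were introduced in [7] and underlie much of [8]. The examples in these works are the Gaussian, Poisson and Discrete schemes, with their direct products and repetitions. The corresponding shapes are products of a linear space, an orthant and simplices. *Which other shapes are possible?* We prove that, for full schemes with bounded statistic, the obstruction seen in B is the only one: **the possible shapes are exactly the simple polytopes.** No rationality assumption is needed. In particular, every convex polygon carries a good scheme.

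**Earlier work.** To our knowledge, the question has not been studied. Polyanskiy and Wu [14] weaken the assumptions of [7] for estimation under quadratic loss. Our preliminary Lemma 2.1 assembles known arguments, cf. [14, Section 4.1] and the criterion of Bauschke and Borwein [3] for joint convexity of Bregman distances. It is also related to nonnegative cross-curvature in optimal transport [10, 11]. Matúš [13] studied general exponential families near the boundary of their support.

Our construction borrows from toric geometry. We use Guillemin's potential [6], and the approximation of such potentials by exponential sums, developed for Delzant lattice polytopes by Zelditch [16] and Sena-Dias [15]; see Feng [4] for Poisson weights. Vertex-by-vertex charts for irrational polytopes are used in Legendre [12]. Here we glue a separate lattice at each vertex and prove the required estimates directly.

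Section 2 states the main results. Section 3 describes the construction, and Section 4 gives two applications. The longer proofs are in the appendix.

## 2 Situation and main results

### 2.1 Assumptions and goal

An observation scheme (o.s.) consists of:

- a Polish space $\Omega$ with a reference measure of full support;
- positive probability densities $p_\mu(\omega)$, continuous in $(\mu,\omega)$, where $\mu$ runs through a relatively open convex set $\mathcal M$;
- a finite-dimensional space $\mathcal F$ of continuous functions which contains the constants and all $\ln(p_\mu/p_\nu)$.

It is *good* if $\ln \mathbf E_\mu e^{\phi}$ is finite and concave in $\mu$ for every $\phi\in\mathcal F$. We call it *full* if, for all $\mu$ and $\phi\in\mathcal F$, the density proportional to $e^\phi p_\mu$ belongs to the family. The three classical schemes, their products and their repetitions are full. Some such requirement is needed, since concavity is vacuous when $\mathcal M$ is a point.

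Let $1,T_1,\dots,T_d$ be a basis of $\mathcal F$, and let $\pi$ be the distribution of $T=(T_1,\dots,T_d)$ under one of the $p_\mu$. It has all exponential moments and is not carried by a hyperplane. The closed convex hull $C$ of $\operatorname{supp}\pi$ is the *convex support* of the scheme. It is defined up to an affine change of $T$. Put
$$\Lambda(\theta)=\ln\int e^{\theta^Tx}\pi(dx).$$
The map $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^d$ onto the interior $C^\circ$ of $C$ [2, Chapter 9]. Let $\theta(m)$ be its inverse. The distribution $P_m(dx)\propto e^{\theta(m)^Tx}\pi(dx)$ has mean $m$; denote its covariance matrix by $V(m)$.

The Legendre transform $u$ of $\Lambda$ satisfies $\nabla u=\theta$ and $\nabla^2u=V^{-1}$. The Kullback–Leibler divergence is its Bregman distance:
$$\mathrm{KL}(P_y\|P_m)=D_u(y,m):=\int_0^1(1-\tau)\,(y-m)^T\nabla^2u\big(m+\tau(y-m)\big)(y-m)\,d\tau. \tag{1}$$

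In a good o.s., $\mathbf E_\mu\phi=\lim_{t\downarrow0}t^{-1}\ln\mathbf E_\mu e^{t\phi}$ is concave in $\mu$, and the same holds for $-\phi$. Hence $\mu\mapsto\mathbf E_\mu T$ is affine. If the o.s. is full, this map is onto $C^\circ$, and therefore
$$F_a(m):=\Lambda(\theta(m)+a)-\Lambda(\theta(m))\quad\text{is concave on }C^\circ\text{ for every }a\in\mathbb R^d. \tag{2}$$
We call $\pi$ *good* if (2) holds. Conversely, a good $\pi$ defines a full good o.s., with $\Omega=\operatorname{supp}\pi$, $\mathcal M=C^\circ$ and $\mathcal F$ the affine functions. Our goal is to describe the possible sets $C$.

**Lemma 2.1.** *The following are equivalent:*

*(a) $\pi$ is good;*

*(b) $a^TV(m)a$ is concave in $m$ for every $a$;*

*(c) $w^T\nabla^2u(m)w$ is convex in $(m,w)\in C^\circ\times\mathbb R^d$.*

*Proof.* Since $2t^{-2}[F_{ta}(m)-ta^Tm]\to a^TV(m)a$ as $t\to0$, (a) implies (b). Since $w^TV^{-1}w=\max_a[2a^Tw-a^TVa]$, (b) implies (c). Under (c), $D_u$ is jointly convex by (1), so $F_a(m)=\max_y[a^Ty-D_u(y,m)]$ is concave. ∎

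### 2.2 Main result

Call a closed convex set $C\subset\mathbb R^d$ with nonempty interior *simple* if, for every $b\in C$, the cone $\mathbb R_+(C-b)$ is given by a system, possibly empty, of linearly independent inequalities $a_i^Th\ge0$. This cone is finitely generated, so $C$ coincides near $b$ with a translate of it. The compact simple sets are the simple polytopes, those with exactly $d$ facets at each vertex.

**Theorem 2.1.**

*(i) The convex support of a full good o.s. is simple.*

*(ii) Every simple $d$-dimensional polytope in $\mathbb R^d$ is the convex support of a full good o.s. with finite observation space.*

*Thus a compact convex set with nonempty interior is the convex support of a full good o.s. if and only if it is a simple polytope.*

Part (i) rests on the following description. A full good scheme is Gaussian along the lines of $C$, and asymptotically Poisson at its extreme points.

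**Proposition 2.1.** *Let $\pi$ be good.*

*(i) In suitable affine coordinates, $\pi$ is the product of a Gaussian distribution and a good distribution whose convex support contains no line. Either factor may be absent.*

*(ii) Every extreme point $v$ of $C$ is an atom:*
$$P_m\{v\}\ge\exp\{-(v-m)^TV(m)^{-1}(v-m)\},\qquad m\in C^\circ. \tag{3}$$

*(iii) For every extreme point $v$ there are affine coordinates in which $v=0$,*
$$\operatorname{conv}\{0,e_1,\dots,e_d\}\subset C\subset\mathbb R^d_+,\qquad \operatorname{supp}\pi\setminus\{0\}\subset\Big\{x:\sum_ix_i\ge1\Big\},$$
*where $e_i$ are the standard basis vectors. For $m\in C^\circ$, as $t\downarrow0$, the matrix $t^{-1}V(tm)$ increases to $\operatorname{Diag}\{m\}$, and the restriction of $t^{-1}P_{tm}$ to $\{x\neq0\}$ converges weakly to $\sum_im_i\delta_{e_i}$.*

**Remark.** We do not determine which unbounded simple sets occur. Not all do, because the right-hand sides of (3) must be summable over the vertices. This excludes, for instance, the convex hull of the points $(t,t^2)$ with $t=\pm\ln\ln k$, $k\ge3$.

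### 2.3 The three classical schemes

Although good schemes are plentiful, the classical ones are the only members of three natural classes.

**Theorem 2.2.** *For a full good o.s., the following hold up to an affine change of $T$.*

*(i) If $\pi$ gives zero mass to every hyperplane, for example if it has a Lebesgue density, then $\{P_m\}$ is the Gaussian o.s.*

*(ii) If $\pi$ is infinitely divisible, then $\{P_m\}$ is Gaussian, Poisson, or a direct product of the two.*

*(iii) If $\mathcal F$ is spanned by $\{0,1\}$-valued functions, then $\{P_m\}$ is a direct product of Discrete o.s.'s.*

### 2.4 Basic examples

**Full families which are not good.** Theorem 2.1 rules out Experiment B, and also the von Mises–Fisher family, whose convex support is a ball.

Theorem 2.2 rules out the three-site Ising chain with free fields and couplings. It has eight outcomes and $d=5$, while a product of simplices with eight vertices has dimension 3, 4 or 7.

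If a good $\pi$ is carried by the extreme points of $C$, averaging the logarithm of (3) shows that every $P_m$ has entropy at most $d$. Since $\ln k!>k-1$ for $k\ge4$, this rules out the family generated by a uniformly random vector of ranks of $k\ge4$ items, although its convex support is simple.

**A good scheme on a trapezoid.** Let $a,b$ be positive integers. Observe $\omega_1\sim\mathrm{Bin}(b,p)$, and then $\omega_2\sim\mathrm{Bin}(a+\omega_1,q)$, with $p,q\in(0,1)$ unknown. This is a full exponential family with $T=(\omega_1,\omega_2)$. *Parameterized by its mean, it is good if and only if $a\ge b$.* For $a=b=1$ it has five outcomes.

Indeed, let $(x,y)$ be the mean, $s=a+x$ and $v=x(b-x)/b$. Then $q=y/s$, $\operatorname{Var}\omega_1=v$ is concave, and
$$\operatorname{Var}(\xi\omega_1+\omega_2)=y-y^2/s+(\xi+q)^2v.$$
Along a line in the $(x,y)$-plane, with $\zeta=(\xi+q)\dot x$, the second derivative of this function is
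$$-2(s-v)\dot q^2+4(v'-v/s)\dot q\zeta-2\zeta^2/b.$$
This form is nonpositive exactly when $b(v'-v/s)^2\le s-v=a+x^2/b$. Now $v'=1-2p$ and $0\le v/s\le1-p$, so $|v'-v/s|\le1$, with limit 1 as $x\to0$. The claim follows from Lemma 2.1.

## 3 Building a good scheme on a given polytope

**Situation.** We are given a polytope with nonempty interior,
$$C=\{x\in\mathbb R^d:\ \ell_j(x):=a_j^Tx+b_j\ge0,\ 1\le j\le N\},\qquad a_j\ne0,$$
and a function $f$. Redundant inequalities are allowed. Let $J$ be the set of those $j$ for which $-a_j$ is also among $a_1,\dots,a_N$. We use three assumptions.

- **A1.** At every vertex $v$, the set $I(v)=\{j:\ell_j(v)=0\}$ has exactly $d$ elements.
- **A2.** If $(a_j^Th)(a_j^Tw)=0$ for all $j\in J$, then $h=0$ or $w=0$.
- **A3.** Either $f\equiv0$ on $U=\mathbb R^d$, or $f$ is $C^\infty$ on an open convex set $U\supset C$, with $\nabla^2f\succ0$ and $w^T\nabla^2f(x)w$ convex in $(x,w)$.

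Assumption A2 is the complement property known from phase retrieval [1]. A nonzero $f$ is needed only in Section 4.2.

**Strategy.** We would like to treat the scaled slacks $n\ell_j$ as independent Poisson counts, conditioned on the affine relations among them. In general they cannot all be integers at once. Near a vertex $v$, we therefore require integrality only of the $d$ slacks that vanish at $v$, and we glue the resulting grids together.

The sets $U_v=\{x\in U:\ell_j(x)>0\ \forall j\notin I(v)\}$ cover $C$: a point lies in $U_v$ for every vertex $v$ of the smallest face containing it. Choose nonnegative $\chi_v\in C_c^\infty(U_v)$ with $\sum_v\chi_v=1$ on $C$. Let
$$G_{n,v}=\{y\in C:\ n\ell_j(y)\in\mathbb Z\ \ \forall j\in I(v)\},$$
and define a finitely supported distribution by
$$\pi_n\ \propto\ \sum_v\sum_{y\in G_{n,v}}\chi_v(y)\,e^{-nf(y)}\prod_{j=1}^N\frac{n^{n\ell_j(y)}}{\Gamma(n\ell_j(y)+1)}\ \delta_y. \tag{4}$$
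Under A1, a vertex $v$ belongs to no $U_{v'}$ with $v'\neq v$. Hence $\chi_v(v)=1$, and the convex support of $\pi_n$ is $C$.

**Theorem 3.1.** *Under A1–A3, $\pi_n$ is good for all sufficiently large $n$.*

The proof gives no explicit threshold for $n$.

Theorem 2.1(ii) follows. Describe a simple polytope by its facets, take $f\equiv0$, and add the inequalities $R\pm a^Tx\ge0$ for all $a$ of the form $e_i$ or $e_i+e_k$. For large $R$ they are nowhere active, so A1 holds. If $(a^Th)(a^Tw)=0$ for all these $a$, then $hw^T+wh^T=0$, so $h=0$ or $w=0$. Thus A2 holds too.

## 4 Applications

### 4.1 Contingency tables with fixed margins

Let $L\ge2$, and let $c_1,\dots,c_L$ and $r<\sum_ic_i$ be positive integers. Assume that they are *nondegenerate*: $r$ is not the sum of a subcollection of the $c_i$. Consider $2\times L$ tables with column totals $nc_i$ and first-row total $nr$. Conditional inference on odds ratios uses Fisher's noncentral hypergeometric distribution of the first row,
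$$\operatorname{Prob}\{\omega\}\ \propto\ \prod_{i=1}^L\binom{nc_i}{\omega_i}e^{\theta_i\omega_i},\qquad\sum_i\omega_i=nr.$$
We parameterize this family by the expected cell counts.

**Proposition 4.1.** *Fix nondegenerate $c_1,\dots,c_L,r$. For all sufficiently large $n$, this o.s. is good if $L\le3$, and is not good if $L\ge4$.*

For example, the margins $(2n,2n,2n)$ and $3n$ give, for large $n$, a good scheme on a hexagon. The near-optimal tests of [5] then apply to arbitrary convex compact hypotheses on the expected counts, with their exact risk bounds. The case $L\ge4$ shows that A2 cannot be dropped from Theorem 3.1.

### 4.2 Prescribing the divergence in the interior

By Lemma 2.1 and (1), the Kullback–Leibler divergence of a full good o.s. is a jointly convex Bregman distance. Up to scaling and approximation, there is no other restriction away from the boundary.

**Proposition 4.2.** *Let $f$ be $C^\infty$ on an open convex set $U\subset\mathbb R^d$, with $\nabla^2f\succ0$ and $D_f$ jointly convex. For every compact $X\subset U$ and $\epsilon>0$, there are a finitely supported good $\pi$ with $X\subset C^\circ$ and a number $\lambda>0$ such that*
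$$|\lambda\,\mathrm{KL}(P_y\|P_m)-D_f(y,m)|\le\epsilon\qquad\forall\, y,m\in X.$$

## Appendix: Proofs

### A.1 Proof of Proposition 2.1

**1°. Lines.** Choose coordinates $(y,z)$ in which $C=\mathbb R^k\times C'$, where $C'$ contains no line. A nonnegative concave function on a line is constant, so $V$ and $\nabla^2u$ do not depend on $y$. All third derivatives of $u$ that involve $y$ vanish. Hence $\nabla_yu=Hy+Bz+c$ with constant $H\succ0$, $B$, $c$.

With $\tilde y=y+H^{-1}(Bz+c)$, we get $u=\frac12\tilde y^TH\tilde y+\tilde u(z)$. In the coordinates $(\tilde y,z)$, the Legendre transform is
$$\Lambda(\theta_1,\theta_2)=\tfrac12\theta_1^TH^{-1}\theta_1+\tilde\Lambda(\theta_2).$$
The second factor inherits (2). This proves (i).

**2°. Atoms.** We claim that *every $b\in C$ is the mean of a distribution $Q\ll\pi$.* Fix $m\in C^\circ$, and put $m_s=m+s(b-m)$ and $R=(b-m)^TV(m)^{-1}(b-m)$. Concavity and positivity of $V$ give
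$$V(m_s)\succeq(1-s)V(m),\qquad0\le s<1, \tag{5}$$
first for $b\in C^\circ$ and then, by continuity, for $b\in C$. By (1),
$$\mathrm{KL}(P_{m_s}\|P_m)\le R\int_0^s\frac{s-\tau}{1-\tau}\,d\tau\le R.$$

Apply the entropy inequality $\int\psi\,dP_{m_s}\le R+\ln\int e^\psi dP_m$ to $\psi=\lambda|x|1_{\{|x|>\rho\}}$, taking first $\lambda$ and then $\rho$ large. It shows that $|x|$ is uniformly integrable under the $P_{m_s}$. A weak limit point $Q$ as $s\to1$ therefore exists and has mean $b$. By lower semicontinuity, $\mathrm{KL}(Q\|P_m)\le R$. This proves the claim.

If $b$ is extreme, then $Q=\delta_b$, and the last inequality is (3). This proves (ii).

**3°. A gap at an extreme point.** Let $0$ be an extreme point, and let $\mathcal K=\bigcup_{t>0}tC^\circ$, an open convex cone. For $m\in\mathcal K$ and small $t>0$, put $V_t(m)=t^{-1}V(tm)$. By (5) with $b=0$, $V_t(m)$ is nondecreasing as $t\downarrow0$. Fix $\bar m\in C^\circ$. Then
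$$\frac{d\,\theta(t\bar m)}{d\ln t}=V_t(\bar m)^{-1}\bar m$$
has a finite limit $\eta$ as $t\downarrow0$. For any other $m\in\mathcal K$,
$$\theta(tm)-\theta(t\bar m)=\int_0^1V_t\big(\bar m+s(m-\bar m)\big)^{-1}(m-\bar m)\,ds\quad\text{stays bounded.} \tag{6}$$
Thus $\theta(tm)=(\eta+o(1))\ln t$ for all $m\in\mathcal K$.

By (3), $P_{tm}\{x\ne0\}\le t\,m^TV_t(m)^{-1}m=O(t)$. Also,
$$P_{tm}(dx)=\frac{P_{tm}\{0\}}{\pi\{0\}}\,e^{\theta(tm)^Tx}\,\pi(dx). \tag{7}$$
If a point $x\ne0$ of $\operatorname{supp}\pi$ had $\eta^Tx<1$, a small ball around it would have probability at least $t^{1-\epsilon}$ for some $\epsilon>0$ and all small $t$. This is impossible, so
$$\eta^Tx\ge1\quad\text{on }\operatorname{supp}\pi\setminus\{0\}. \tag{8}$$

If $b\in C$ and $\eta^Tb\le0$, then (8) forces the distribution $Q$ of 2° to be $\delta_0$, so $b=0$. Thus $C\cap\{\eta^Tx\le0\}=\{0\}$. By convexity, all sets $C\cap\{\eta^Tx\le c\}$ are compact. In particular, the set
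$$B=C\cap\{\eta^Tx=1\}$$
is compact. For $x\in\operatorname{supp}\pi\setminus\{0\}$ we have $x/\eta^Tx\in B$, so $|x|\le\mathrm{const}\cdot\eta^Tx$.

**4°. The rare-event limit.** Let $\nu_{t,m}$ be the restriction of $t^{-1}P_{tm}$ to $\{x\neq0\}$. Its mass is bounded as $t\downarrow0$. Fix $\epsilon>0$. By 3°, for small $t$ we have $\theta(tm)^Tx\le(1+\epsilon/2)\ln t$ at all $x\in\operatorname{supp}\pi$ with $\eta^Tx\ge1+\epsilon$. By (7),
$$\int_{\eta^Tx\ge1+\epsilon}(1+|x|^2)\,\nu_{t,m}(dx)\to0.$$
So every sequence $t\downarrow0$ has a subsequence along which $\nu_{t,m}$ converges, weakly and with its moments of order at most 2, to a measure $\nu_m$ on $B$. It satisfies
$$\int x\,\nu_m(dx)=m,\qquad\nu_m(B)=\eta^Tm,\qquad\int xx^T\nu_m(dx)=S(m):=\lim_{t\downarrow0}V_t(m).$$
The function $S$ is thus finite, concave and positively homogeneous on $\mathcal K$. By Cauchy–Schwarz,
$$a^TS(m)a\ge(a^Tm)^2/\eta^Tm. \tag{9}$$

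**5°. The limit has exactly $d$ atoms.** Fix a limit $\bar\nu=\nu_{\bar m}$ and let $E=\operatorname{supp}\bar\nu$. Given $a$, concavity and homogeneity provide a *linear* form $\alpha$ with $\alpha(m)\ge a^TS(m)a$ on $\mathcal K$ and equality at $\bar m$. By (9) and continuity, $\alpha(x)\ge(a^Tx)^2$ on $B$. On the other hand,
$$\int[\alpha(x)-(a^Tx)^2]\,\bar\nu(dx)=\alpha(\bar m)-a^TS(\bar m)a=0.$$
Hence $(a^Tx)^2=\alpha(x)$ on $E$.

The restrictions of linear forms to $E$ are therefore closed under squaring, and so under multiplication. They contain the constant $\eta^Tx=1$ and separate points. Such an algebra interpolates arbitrary data on finite subsets of $E$. Its dimension is at most $d$, so $E$ has at most $d$ points. Since $S(\bar m)\succeq V(\bar m)\succ0$, the set $E$ is a basis of $\mathbb R^d$.

For any $m\in\mathcal K$, pass to a further subsequence along which $\nu_{t,m}$ converges too. By (6) and (7), the density of $\nu_{t,m}$ with respect to $\nu_{t,\bar m}$ is bounded on bounded sets, uniformly in small $t$. Thus $\nu_m$ is carried by $E$, and $m\in\operatorname{cone}E$. It follows that
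$$\operatorname{conv}(\{0\}\cup E)\subset C\subset\operatorname{cone}E.$$

In particular, $E$ is the vertex set of $B$ and does not depend on the subsequence. Take $E$ as the standard basis, so that $\eta=(1,\dots,1)$. Every limit $\nu_m$ is carried by $E$ and has first moment $m$, so it equals $\sum_im_i\delta_{e_i}$. Hence $S(m)=\operatorname{Diag}\{m\}$. Together with (8), this proves (iii). ∎

### A.2 Proofs of Theorems 2.1(i) and 2.2

**Theorem 2.1(i).** By Proposition 2.1(i), we may assume that $C$ contains no line. A point $b\in C$ lies in the relative interior of a face. This face is closed and contains no line, so it contains an extreme point $v$ of $C$. The cone $\mathbb R_+(C-b')$ is the same for all $b'$ in the relative interior of the face. Choose $b'$ on the open segment $(v,b)$ close to $v$, or $b'=v$ if $b=v$. Near $b'$, the set $C$ coincides with an orthant by Proposition 2.1(iii), so the cone has the required form. ∎

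**Theorem 2.2(i).** If the second factor in Proposition 2.1(i) were present, its convex support would have an extreme point, which is an atom. Then $\pi$ would charge a hyperplane.

**Theorem 2.2(ii).** The second factor is an affine image of $\pi$, hence infinitely divisible. So we may assume that $C$ contains no line, and use the coordinates of Proposition 2.1(iii).

An infinitely divisible distribution on $\mathbb R^d_+$ with an atom at $0$ is compound Poisson. Thus $\Lambda(\theta)=\int(e^{\theta^Tx}-1)\rho(dx)$ for a finite measure $\rho$ carried by $\operatorname{supp}\pi\setminus\{0\}$. With $\eta=(1,\dots,1)$, the inequality $V(m)\preceq\operatorname{Diag}\{m\}$ gives
$$\int\eta^Tx\,(\eta^Tx-1)\,e^{\theta(m)^Tx}\rho(dx)=\eta^TV(m)\eta-\eta^Tm\le0.$$
By (8), $\eta^Tx=1$ for $\rho$-almost all $x$. Adding $\eta\ln t$ to $\theta$ then multiplies both the mean and the covariance by $t$. Hence $V(m)=t^{-1}V(tm)$ for all $t>0$, and so $V(m)=\operatorname{Diag}\{m\}$. The vanishing of the off-diagonal entries forces $\rho$ onto $\{e_1,\dots,e_d\}$, which is the Poisson case.

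**Theorem 2.2(iii).** Choose the $T_i$ to be $\{0,1\}$-valued. Then $C$ is a simple $d$-polytope with vertices in $\{0,1\}^d$, and $\pi$ is carried by its vertices. By the theorem of Kaibel and Wolff [9], every such polytope is a Cartesian product of simplices. It remains to show that the corresponding blocks of $T$ are independent.

Let $x(\cdot)$ and $y(\cdot)$ be barycentric coordinates belonging to two different factors. Then $x(T)$ and $y(T)$ are indicators, with covariance matrix
$$\begin{pmatrix}x(1-x)&\gamma\\ \gamma&y(1-y)\end{pmatrix},\qquad x=x(m),\quad y=y(m),\quad\gamma=\gamma(m).$$
Complete $x,y$ to affine coordinates on $\mathbb R^d$. Concavity of this matrix gives $|\nabla^2\gamma[h,h]|\le2|h_xh_y|$ for every direction $h$. So all second partial derivatives of $\gamma$ vanish, except possibly $\partial_x\partial_y\gamma$. This one is constant, by symmetry of third derivatives.

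Thus $\gamma=cxy+\alpha(m)$ with $\alpha$ affine. Now $|\gamma|\le\min\{x,y,1-x\}$. Hence $\alpha$ vanishes on the two distinct facets $x=0$ and $y=0$, so $\alpha\equiv0$. Letting $x,y\to1$ gives $c=0$. Therefore $\nabla^2\Lambda$ is block diagonal everywhere, $\Lambda$ is a sum over the blocks, and the blocks are independent. ∎

### A.3 Proof of Theorem 3.1

Let $\Lambda_n$ be the log-Laplace transform of $\pi_n$, and let $u_n$ be its Legendre transform. We compare $u_n$ with $ng$, where
$$g=\sum_j(\ell_j\ln\ell_j-\ell_j)+f.$$
The Hessian of $g$ is positive definite and its gradient blows up at $\partial C$, so $\nabla g$ is a diffeomorphism of $C^\circ$ onto $\mathbb R^d$.

We say that a sequence of functions is $\mathcal O(\epsilon_n)$ if, for every $k$, its derivatives of orders $0,\dots,k$ are bounded by $c_k\epsilon_n$ *on the whole domain*, for all large $n$. Steps 1°–3° use only A1 and A3.

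**1°. An identity.** Write $\varpi(s,t)=t^se^{-t}/\Gamma(s+1)$. For $x\in C^\circ$ put
$$B_n(x)=n^{(N-d)/2}\sum_v\sum_{y\in G_{n,v}}\chi_v(y)\,e^{-nD_f(y,x)}\prod_j\varpi\big(n\ell_j(y),n\ell_j(x)\big),\qquad\beta_n=\ln B_n.$$
Let $\theta=\nabla g(x)$, and let $g^*$ be the Legendre transform of $g$. Each summand is the corresponding weight in (4), multiplied by
$$\exp\{n[g(x)+\nabla g(x)^T(y-x)]\}=\exp\{n[\theta^Ty-g^*(\theta)]\}.$$
Consequently,
$$\Lambda_n(n\theta)=ng^*(\theta)+\beta_n(x)+\mathrm{const}_n. \tag{10}$$

**2°. We have $\beta_n=\mathcal O(1)$ on $C^\circ$.** Fix $v$, and use the $\ell_j$, $j\in I(v)$, as coordinates $x_1,\dots,x_d$. Let $nY_i$ be independent Poisson variables with means $nx_i$. For a function $\Psi(z,x)$ on $\mathbb R^d\times C^\circ$, set
$$(\mathcal E\Psi)(x)=\mathbf E\,\Psi\big(\sqrt n(Y-x),x\big).$$
The $v$-th term of $B_n$ equals $\mathcal E\Psi_n$, where, with $y=x+z/\sqrt n$,
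$$\Psi_n(z,x)=\chi_v(y)\,e^{-nD_f(y,x)}\prod_{j\notin I(v)}\gamma_n(\ell_j(y))\,e^{-n\kappa(\ell_j(y),\ell_j(x))}.$$
Here $\Psi_n=0$ when $y\notin\operatorname{supp}\chi_v$, and
$$\gamma_n(s)=\sqrt n\,\varpi(ns,ns),\qquad\kappa(s,t)=s\ln(s/t)-s+t.$$

We check that $\Psi_n=\mathcal O(1)$, factor by factor, at the points with $y\in\operatorname{supp}\chi_v$. For $j\notin I(v)$, the quantities $s=\ell_j(y)$ and $t=\ell_j(x)$ are affine in $(z,x)$ with bounded coefficients. At the points in question they are bounded, and $s\ge2\delta$ for a fixed $\delta>0$.

- By Stirling's formula, $\gamma_n(s)\to(2\pi s)^{-1/2}$ locally uniformly in the half-plane $\operatorname{Re}s>0$. Cauchy's estimates bound the derivatives of $\gamma_n$.

- If $f\not\equiv0$, then $nD_f(y,x)=z^TMz$ with $M=\int_0^1(1-\tau)\nabla^2f(x+\tau z/\sqrt n)\,d\tau$. This matrix is uniformly positive definite and has bounded derivatives. So each derivative of $e^{-nD_f}$ is bounded by a polynomial in $|z|$ times $e^{-c|z|^2}$.

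- If $t\ge\delta$, then $n\kappa=(a_j^Tz)^2\int_0^1(1-\tau)[t+\tau(s-t)]^{-1}d\tau$. The same argument applies, with $|a_j^Tz|$ in place of $|z|$.

- If $t<\delta$, then $\kappa(s,t)\ge\kappa(2\delta,t)\ge\delta/3+\delta\ln(\delta/t)$. A derivative of order $k$ of $e^{-n\kappa}$ is at most
$$c_kn^kt^{-k}e^{-n\kappa}\le c_kn^kt^{-k}e^{-n\delta/3}(t/\delta)^{n\delta}$$
in absolute value. This is uniformly bounded once $n\delta\ge k$.

Next, a Poisson variable $\xi$ with mean $\lambda$ satisfies $\frac{d}{d\lambda}\mathbf E\psi(\xi)=\mathbf E[\psi(\xi+1)-\psi(\xi)]$. Therefore
$$\begin{aligned}
\partial_{x_i}\mathcal E\Psi&=\mathcal E\Big[\partial_{x_i}\Psi+n\big(\Psi(z+e_i/\sqrt n,x)-\Psi(z,x)\big)-\sqrt n\,\partial_{z_i}\Psi\Big]\\
&=\mathcal E\Big[\partial_{x_i}\Psi+\int_0^1(1-\tau)\,\partial_{z_i}^2\Psi(z+\tau e_i/\sqrt n,x)\,d\tau\Big].
\end{aligned}$$
The large factors have cancelled. Iterating, we bound the derivatives of $\mathcal E\Psi$ of order $k$ by those of $\Psi$ of order at most $2k$, uniformly in $n$ and $x$. Thus $B_n=\mathcal O(1)$.

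For a lower bound, given $x$, take the vertex $v$ with the largest $\chi_v(x)$. This value is at least the reciprocal of the number of vertices. Since $\mathbf E|\sqrt n(Y-x)|^2=\sum_ix_i$ is bounded, there is a fixed $R$ such that $|\sqrt n(Y-x)|\le R$ with probability at least $1/2$. For $|z|\le R$ and large $n$, every factor of $\Psi_n(z,x)$ exceeds a positive constant independent of $n$ and $x$. So $B_n$ is bounded away from zero, and $\beta_n=\mathcal O(1)$.

**3°. Passing to the Legendre transform.** We claim that $r_n=u_n-ng$ satisfies
$$\nabla r_n=-\nabla\beta_n+\mathcal O(1/n)\quad\text{on }C^\circ. \tag{11}$$

Let $W=(\nabla^2g)^{-1}$. Both $W$ and all $Wa_j/\ell_j$ extend smoothly across $\partial C$. Indeed, in the coordinates of 2°, $\nabla^2g=X^{-1}+H$, where $X=\operatorname{Diag}\{x\}$ and $H\succeq0$ is smooth on $U_v$. For $x\ge0$ the eigenvalues of $XH$ are nonnegative. Hence
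$$W=(I+XH)^{-1}X\quad\text{and}\quad We_i/x_i=(I+XH)^{-1}e_i$$
are smooth near $C\cap U_v$, and the remaining $\ell_j$ are positive there. By compactness and 2°, the functions $q=W\nabla\beta_n$ and $s_j=a_j^Tq/\ell_j$ are $\mathcal O(1)$.

Differentiating (10) in $\theta$ gives
$$\Phi_n(x):=\nabla\Lambda_n(n\nabla g(x))=x+q(x)/n.$$
As a composition of diffeomorphisms, $\Phi_n$ maps $C^\circ$ diffeomorphically onto itself. Since $\Phi_n-\mathrm{id}=\mathcal O(1/n)$, also $\Phi_n^{-1}-\mathrm{id}=\mathcal O(1/n)$. From $\nabla u_n(\Phi_n(x))=n\nabla g(x)$ we get
$$\begin{aligned}
-\nabla r_n(\Phi_n(x))&=n[\nabla g(x+q/n)-\nabla g(x)]\\
&=\sum_ja_j\,n\ln(1+s_j/n)+\int_0^1\nabla^2f(x+\tau q/n)\,q\,d\tau\\
&=\nabla^2g(x)\,q+\mathcal O(1/n)=\nabla\beta_n(x)+\mathcal O(1/n).
\end{aligned}$$
Composing with $\Phi_n^{-1}$, and using 2° and the convexity of $C^\circ$, we obtain (11).

**4°. A margin of convexity.** For a smooth function $\psi$, the second derivative of $(x,w)\mapsto w^T\nabla^2\psi(x)w$ in the direction $(h,z)$ is
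$$Q_\psi(x;h,w,z)=\nabla^4\psi[h,h,w,w]+4\nabla^3\psi[h,w,z]+2\nabla^2\psi[z,z].$$
This expression is linear in $\psi$. By Lemma 2.1, $\pi_n$ is good if and only if $Q_{u_n}\ge0$ everywhere.

Put $p_j=(a_j^Th)(a_j^Tw)$ and $\zeta_j=a_j^Tz$. Direct differentiation gives
$$Q_g=\sum_j\frac2{\ell_j}\Big(\zeta_j-\frac{p_j}{\ell_j}\Big)^2+Q_f, \tag{12}$$
and $Q_f\ge0$ by A3.

Let $j\in J$ and $a_{j'}=-a_j$, so that $\ell_j+\ell_{j'}$ is a positive constant $\lambda$. Set $\alpha=\zeta_j-p_j/\ell_j$ and $\alpha'=-\zeta_j-p_j/\ell_{j'}$. Then
$$p_j=-\frac{\ell_j\ell_{j'}}{\lambda}(\alpha+\alpha'),\qquad\zeta_j=\frac{\ell_j\alpha-\ell_{j'}\alpha'}{\lambda}.$$
The coefficients here are bounded on $C$. Hence
$$Q_g\ge\frac2\lambda(\alpha^2+\alpha'^2)\ge c_j(p_j^2+\zeta_j^2),$$
with $c_j>0$ independent of $x$.

By A2 and compactness of the unit sphere, $\sum_{j\in J}p_j^2$ dominates a positive multiple of $|h|^2|w|^2$. Assumption A2 also implies that the $a_j$, $j\in J$, span $\mathbb R^d$. Averaging over $j\in J$, we obtain
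$$Q_g\ge c\,(|h|^2|w|^2+|z|^2)\quad\text{on }C^\circ,\qquad c>0.$$

By (11) and 2°, $|Q_{r_n}|\le c'(|h|^2|w|^2+|z|^2)$ on $C^\circ$ for large $n$, with $c'$ independent of $n$. Thus $Q_{u_n}=nQ_g+Q_{r_n}\ge0$ for all large $n$. ∎

### A.4 Proof of Proposition 4.1

Work in the hyperplane $\sum_ix_i=r$, of dimension $d=L-1$. Take the $N=2L$ slacks $x_i$ and $c_i-x_i$, and $f\equiv0$. At a vertex, at least $L-1$ coordinates are at a bound. By nondegeneracy, not all $L$ are. So A1 holds.

All the grids $G_{n,v}$ equal $C\cap n^{-1}\mathbb Z^L$, so the partition of unity drops out of (4). The distribution $\pi_n$ is then that of $\omega/n$ at $\theta=0$.

A nonzero direction in the hyperplane has at least two nonzero coordinates. If $L\le3$, any two such directions share one. So A2 holds, and Theorem 3.1 applies.

Now let $L\ge4$. Grouping the two Poisson weights of each column gives
$$B_n(x)=n^{(L+1)/2}\prod_i\varpi(nc_i,nc_i)\cdot\operatorname{Prob}\Big\{\sum_i\xi_i=nr\Big\},$$
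with independent $\xi_i\sim\mathrm{Bin}(nc_i,x_i/c_i)$. Their sum is a sum of $n$ i.i.d. integer variables with span 1, mean $r$ and variance
$$\sigma(x)=\sum_ix_i(c_i-x_i)/c_i.$$
By the local limit theorem and Stirling's formula, $\beta_n\to\mathrm{const}-\frac12\ln\sigma$ pointwise on $C^\circ$. Since $\beta_n=\mathcal O(1)$, the derivatives converge too, by the Arzelà–Ascoli theorem.

Fix $x\in C^\circ$, and take $h=e_1-e_2$, $w=e_3-e_4$ and $z=0$. Then $Q_g=0$ by (12). By (11), which does not use A2,
$$Q_{u_n}(x;h,w,0)\to\tfrac12\nabla^4(\ln\sigma)[h,h,w,w].$$
We have $\sigma(x+sh+tw)=\varphi(s)+\psi(t)$ with $\varphi''<0$ and $\psi''<0$. Therefore
$$\partial_s^2\partial_t^2\ln(\varphi+\psi)=-\frac{\varphi''\psi''}{\sigma^2}+\frac{2(\varphi'^2\psi''+\varphi''\psi'^2)}{\sigma^3}-\frac{6\varphi'^2\psi'^2}{\sigma^4}<0.$$
By Lemma 2.1, $\pi_n$ is not good for large $n$. ∎

### A.5 Proof of Proposition 4.2

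Since $w^T\nabla^2f(x)w=\lim_{t\to0}2t^{-2}D_f(x+tw,x)$, this function is convex in $(x,w)$. Choose a polytope $C\subset U$ with $X\subset C^\circ$. A small generic perturbation of its right-hand sides makes it simple. Add redundant inequalities as in Section 3, so that A1 and A2 hold.

For $\tau>0$, apply Theorem 3.1 with $f/\tau$ in place of $f$. Write $g_0=\sum_j(\ell_j\ln\ell_j-\ell_j)$. By (11), uniformly on $X\times X$,
$$\frac\tau n\,D_{u_n}\to D_f+\tau D_{g_0}\qquad(n\to\infty).$$
Take $\tau$ small, then $n$ large, and put $\lambda=\tau/n$. ∎
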